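\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Larger Coding Gains for Multi-access Coded Caching With the Cross Resolvable Design Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katyal, Muralidhar and Rajan fill the caches of a multi-access network according to a cross resolvable design (CRD) with $r$ parallel classes of $q$ blocks, connect each user to $z$ caches, and obtain the coding gain $2^z$. We keep their network and placement and improve the delivery. For maximal CRDs, a Reed--Muller delivery, which splits the subfiles further when $q>2$, achieves the rate $(q-1)^z2^{-r}\sum_{j\ge z}\binom rj$. With at least as many files as users, this rate is optimal for the placement among linear deliveries, and among all deliveries if $q=2$ or $z=1$. For fixed $q$ and $z\ge2$ and $r\to\infty$, every CRD admitted by their scheme has a one-shot delivery with gain at least $(1-o(1))(\lfloor z/2\rfloor\log_q r)^z/z!$ at the original subpacketization. This guarantee is the best possible for one-shot deliveries if $q=2$, or if $z=2$ and $q$ is a prime power. In the same limit, CRDs defined by linear forms over $\F_q$, such as affine geometries, have gain at least $r^{\gamma_q-o(1)}$ with $\gamma_q>0$. This uses a field of a different characteristic and again the original subpacketization.
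\end{abstract}

\section{INTRODUCTION}
\label{sec1}
Coded caching \cite{MaN} lowers peak traffic by storing parts of files near the users, in such a way that one broadcast later serves several demands. The number of parts needed is its main practical obstacle. Placement delivery arrays (PDAs) \cite{YCTC} describe most schemes that keep this number small.

Networks in which a user reads several caches were introduced in \cite{HKD}. In \cite{KMR}, Katyal, Muralidhar and Rajan derived such networks from cross resolvable designs (CRDs). These networks support many users with few subfiles, but the gain of the scheme in \cite{KMR} does not grow with the size of the design.

In \cite{MR}, the same delivery is applied to a family of maximal CRDs. The work in \cite{MKR1} obtains the gain $(t+1)^z$ by connecting each user to $tz$ caches, and \cite{DR} uses maximal CRDs in networks with as many users as caches. Both change the network. For the network with one user for every $z$-set of caches, the scheme of \cite{MKR2} is shown in \cite{BE} to be optimal under uncoded placement.

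The works closest to ours are \cite{SZG,CWZW,CWEC}, which treat the users of \cite{KMR} through orthogonal arrays. They are reviewed in Section \ref{sec1C}. This paper asks how small the rate can be for the placement of a given CRD.

\subsection{Multi-access Coded Caching - System Model}
A server holds $N$ independent, uniformly distributed files of equal size and reaches $K$ users over an error-free broadcast link. Each of $b$ caches stores the equivalent of $M$ files, and each user reads $z$ caches. The caches are filled before the demands are known. Then every user demands a file, and must decode it without error from the broadcast and its caches. The \emph{rate} $R$ is the worst-case length of the broadcast, measured in files. The \emph{subpacketization} $F$ is the number of packets per file.

A delivery is \emph{linear} if the subfiles are vectors in $\F^\ell$, for some finite field $\F$ and some $\ell\ge1$, and the broadcast for each demand is a linear function of the library. It is \emph{one-shot} if each requested packet is sent in a sum whose other terms are all cached by its user. PDA deliveries are one-shot. A one-shot delivery is a linear delivery over every finite field.

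\subsection{The Katyal-Muralidhar-Rajan (KMR) Scheme}
Take a CRD with $v$ points and $r$ parallel classes of $q$ blocks, whose cross intersection number $\mu_z$ exists (see Section \ref{sec2}). The network of \cite{KMR} has $b=rq$, $K=\binom rzq^z$ and $M/N=1/q$. Theorem 1 of \cite{KMR} achieves, with $F=v$,
\begin{equation}
R_{\rm KMR}=\frac{\mu_z}{v}\binom q2^z\binom rz=\frac{\Delta}{2^z},\qquad\text{where }\Delta:=\binom rz(q-1)^z .
\end{equation}

\subsection{Schemes From Orthogonal Arrays}
\label{sec1C}
The PDA of Shangguan, Zhang and Ge (SZG) \cite{SZG} gives the rate $(q-1)^z$ for a maximal CRD. In \cite{CWZW}, the same rate is obtained from a particular array with $q^{r-1}$ rows, and the rate $q^z-1$ from MDS codes with $q^{r-z}$ words, where $2z\le r$. Cheng, Wan, Elia and Caire \cite{CWEC} carry this framework over to multi-access networks, including those of \cite{KMR}. Its full gain $\binom rz$ requires $F\ge q^{r-z}$ \cite{CWZW}. We know of no earlier bound that grows with $r$ on the gain achievable for an arbitrary CRD.

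\subsection{Comparing different deliveries}
Sending the missing subfiles uncoded has rate $K(1-1/q)^z=\Delta$. We therefore define the \emph{coding gain} as $g=\Delta/R$, which also makes sense for deliveries that are not one-shot. The network is fixed in every comparison, so a ratio of rates is also a ratio of per-user rates. All optimality statements refer to the CRD placement and assume $N\ge K$. The achievable rates hold for every $N$.

\subsection{Contributions}
Put $\rho(n,z)=2^{-n}\sum_{j=z}^n\binom nj$. We prove the following.
\begin{itemize}
\item If $\mu_n$ exists for some $n\ge z$, the gain $\binom nz/\rho(n,z)$ is achievable, in general after splitting the subfiles (Theorem \ref{thm1}). The case $n=z$ is the KMR theorem, and each larger $n$ is strictly better.
\item For a maximal CRD this gives the rate $(q-1)^z\rho(r,z)$, below both the KMR and SZG rates whenever $z<r$. It is the exact optimum among linear deliveries, and among all deliveries if $q=2$ or $z=1$ (Theorems \ref{thm4} and \ref{thm6}).
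\item For fixed $q,z,h$ and $r\to\infty$, every CRD for which $\mu_z$ and $\mu_{2h}$ exist has one-shot gain at least $(1-o(1))(h\log_qr)^z/z!$ with $F=v$ (Theorem \ref{thm2}). For $z\ge2$, the choice $h=\lfloor z/2\rfloor$ needs only the hypothesis of \cite{KMR}.
\item For fixed $q,z$ and $r\to\infty$, every linear CRD has gain at least $r^{\gamma_q-o(1)}$ with $F=v$, over a prime field of size $O(\log r)$. Here $\gamma_q>0$ and $\gamma_2>0.27$ (Theorem \ref{thm3}).
\item A linear CRD of dimension $m$ has one-shot gain at most $\binom{m+z}{z}$. For affine geometries with $z=2$ and $q\ge4$, this is attained after splitting the subfiles (Theorem \ref{thm5}). The bound shows that Theorem \ref{thm2} is sharp for one-shot deliveries on two families of designs, and that Theorem \ref{thm3} beats every PDA delivery on them by a power of $r$.
\end{itemize}
Section \ref{sec2} collects the facts about designs, and Section \ref{sec3} presents the deliveries. Lower bounds and comparisons are in Section \ref{sec4}, the case $z=1$ is in Section \ref{sec5}, and Section \ref{sec6} lists what remains open. The Appendix verifies decoding.

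\section{CROSS RESOLVABLE DESIGNS}
\label{sec2}
We write $[n]=\{1,\dots,n\}$.
\begin{defn}
A \emph{resolvable design} consists of a set $X$ of $v$ points and $r$ partitions of $X$, called \emph{parallel classes}, each into $q\ge2$ \emph{blocks} of size $v/q$.
\end{defn}

The number $q$ is called $b_r$ in \cite{KMR}. We denote the blocks of class $i$ by $B_{i,a}$, $a\in\Z_q$. For $x\in X$, let $x_i$ be the label with $x\in B_{i,x_i}$, and put $x_J=(x_i)_{i\in J}$.

\begin{defn}[\cite{KMR}]
The \emph{cross intersection number} $\mu_n$ exists if any $n$ blocks from distinct classes share exactly $\mu_n>0$ points. The design is a \emph{CRD} if $\mu_n$ exists for some $n\ge2$. It is \emph{maximal} if $\mu_r$ exists.
\end{defn}

Thus $\mu_n$ exists exactly when $x_J$ is uniform on $\Z_q^J$ for a uniform $x\in X$ and every $n$-set $J$. In that case $\mu_j=v/q^j$ exists for all $1\le j\le n$.

\begin{defn}
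A CRD is \emph{linear of dimension $m$} if $X=\F_q^m$ and, with labels taken in $\F_q$, we have $x_i=u_i(x)$ for linear forms $u_1,\dots,u_r$.
\end{defn}

In a linear CRD, $\mu_n$ exists exactly when any $n$ of the forms are linearly independent.

\begin{exmp}
\label{exAG}
For $m\ge2$, one form from each class of proportional nonzero forms gives the affine geometry $AG(m,q)$. It has $r=(q^m-1)/(q-1)$, and $\mu_2$ exists. The case $m=2$ is the affine plane over $\F_q$.
\end{exmp}
\begin{exmp}
\label{exBCH}
For $r=2^j\ge2h+1$, the parity-check matrix of the extended BCH code gives $r$ forms on $\F_2^{hj+1}$, any $2h+1$ of which are independent \cite{ABI}. Hence $\mu_{2h+1}$ exists.
\end{exmp}

The next lemma shows that a typical set of classes is almost uniform, even when it is much larger than the definition of a CRD guarantees. For an $n$-set $J\subseteq[r]$ and a uniform $x\in X$, put
$$\delta_J(y)=\Pr[x_J=y]-q^{-n},\qquad \chi_J=q^n\sum_{y\in\Z_q^J}\delta_J(y)^2 .$$

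\begin{lem}
\label{lemchi}
If $h\ge1$, $\mu_{2h}$ exists and $J$ is a uniform $n$-subset of $[r]$, then $\E\chi_J\le q^n\big/\binom{r-n+h}{h}$.
\end{lem}
\begin{IEEEproof}
Let $\omega$ be a primitive complex $q$th root of unity. For $\xi\in\Z_q^r$ let $\psi_\xi(x)=\omega^{\sum_i\xi_ix_i}$ and $\kappa(\xi)=|\E_x\psi_\xi(x)|^2$. By Parseval's identity, $\chi_J$ is the sum of $\kappa(\xi)$ over the nonzero $\xi$ supported in $J$. Since $\mu_{2h}$ exists, $\kappa(\xi)=0$ if the Hamming weight of $\xi$ lies in $[2h]$.

Let $2h<j\le n$. A uniform vector of weight $j$ can be generated as $\eta+\zeta$, where $\eta$ is uniform of weight $j-h$, and $\zeta$ is uniform of weight $h$ with support disjoint from that of $\eta$. For fixed $\eta$ there are at least $\binom{r-n+h}{h}$ choices of $\zeta$. Two choices differ in at most $2h$ places, so the functions $\psi_{\eta+\zeta}$ are orthonormal on $X$. Bessel's inequality, applied to the constant function $1$, gives $\sum_\zeta\kappa(\eta+\zeta)\le1$.

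Hence the average of $\kappa$ over the vectors of any weight $j\in[n]$ is at most $1/\binom{r-n+h}{h}$. By symmetry, $\E\chi_J$ is the sum over $j\in[n]$ of $\binom nj(q-1)^j$ times this average. The lemma follows.
\end{IEEEproof}

We also need to cover the $z$-sets of classes by few $n$-sets. The construction from finite geometries below is that of \cite{GKPS}. We include a proof because $n$ grows here.

\begin{lem}
\label{lemcover}
Fix $z$, and let $n\to\infty$ and $r/n\to\infty$. There is a family of at most $(1+o(1))(r/n)^z$ subsets of $[r]$ of size $n$ such that every $z$-subset lies in one of them.
\end{lem}
\begin{IEEEproof}
Fix $0<\epsilon<1/2$. By the prime number theorem there is eventually a prime $P$ with $(1-2\epsilon)n\le r/P\le(1-\epsilon)n$. Map the elements of $[r]$ independently and uniformly to $\F_P^z$, and take the preimages of the $(1+o(1))P^z$ affine hyperplanes. Any $z$ points lie on a hyperplane, so every $z$-set is covered.

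Replace each preimage of size greater than $n$ by all its $z$-subsets. By the Chernoff bound, the expected number of sets added for one hyperplane is
$$\binom rzP^{-z}\Pr[\mathrm{Bin}(r-z,1/P)>n-z]\le n^z\exp(-\Omega(\epsilon^2n))=o(1).$$
So some outcome has at most $(1+o(1))(1-2\epsilon)^{-z}(r/n)^z$ sets. Enlarge each of them to size $n$, and let $\epsilon\to0$.
\end{IEEEproof}

\section{PROPOSED SCHEMES}
\label{sec3}
Fix a CRD and an integer $z\ge1$ for which $\mu_z$ exists. There is one cache for each block. The users are the pairs $(I,a)$, where $I$ is a $z$-subset of $[r]$ and $a=(a_i)_{i\in I}$ is a vector of labels. User $(I,a)$ reads the caches of the blocks $B_{i,a_i}$, $i\in I$.

\subsection{Placement Phase}
The placement is that of \cite{KMR}. Each file has $v$ subfiles, indexed by $X$. The cache of a block holds the subfiles of all files whose indices lie in that block.

A \emph{request} is a triple $e=(I,a,x)$, where $(I,a)$ is a user and $x_i\ne a_i$ for all $i\in I$. We say that $e$ is \emph{located at} $x$, and we write $w_e$ for subfile $x$ of the file demanded by $(I,a)$. There are $\Delta$ requests at each point, so the set $\cE$ of all requests has size $v\Delta$. A user \emph{knows} a request if it is located in one of the user's blocks. The delivery must convey each $w_e$ to the user of $e$.

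\subsection{Delivery Phase}
Let $z\le n\le r$ and suppose that $\mu_n$ exists. Order the points and the labels. A \emph{cube} consists of an $n$-set $J\subseteq[r]$, two labels $c_i(0)<c_i(1)$ for each $i\in J$, and an index $\nu\in[\mu_n]$. For $y\in\F_2^J$, let $x(y)$ be the $\nu$th point of $\bigcap_{i\in J}B_{i,c_i(y_i)}$. The cube contains the distinct requests
$$e(I,y)=\bigl(I,\ (c_i(y_i+1))_{i\in I},\ x(y)\bigr),\qquad I\subseteq J,\ |I|=z,\ y\in\F_2^J .$$

A request $(I,a,x)$ lies in exactly $L=\binom{r-z}{n-z}(q-1)^{n-z}$ cubes. Indeed, $J$ can be any $n$-set containing $I$. The two labels must be $a_i$ and $x_i$ for $i\in I$, and must be $x_i$ and any other label for $i\in J\setminus I$. The index $\nu$ is then determined by $x$.

Algorithm \ref{alg1} combines the requests of each cube into one Reed--Muller codeword. Its correctness is Lemma \ref{lemdec1} in the Appendix.

\begin{algorithm}
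\caption{Reed--Muller delivery}
\label{alg1}
\begin{algorithmic}[1]
\State Split each $w_e$ into $L$ equal packets, one for each cube that contains $e$.
\For{each cube}
\State Let $w_{I,y}$ be the packet of $e(I,y)$ assigned to this cube. Over $\F_2$, form the polynomial
$$Q(t)=\sum_{I,y}w_{I,y}\prod_{i\in J\setminus I}(t_i+y_i+1).$$
\State \textbf{Transmit} the coefficient of $\prod_{i\in S}t_i$ in $Q$ for every $S\subseteq J$ with $|S|\le n-z$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm1}
If $z\le n\le r$ and $\mu_n$ exists, then Algorithm \ref{alg1} is a binary linear delivery with
$$R=\frac{\binom rz}{\binom nz}\,(q-1)^z\rho(n,z),\qquad F=v\binom{r-z}{n-z}(q-1)^{n-z}.$$
In particular, a maximal CRD achieves $R=(q-1)^z\rho(r,z)$ with $F=v(q-1)^{r-z}$.
\end{thm}
\begin{IEEEproof}
There are $\binom rn\binom q2^nv/q^n$ cubes. Each uses $\sum_{j\le n-z}\binom nj=2^n\rho(n,z)$ transmissions of size $1/(vL)$. Multiply these quantities and use $\binom rn\binom nz=\binom rz\binom{r-z}{n-z}$.
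\end{IEEEproof}

\begin{lem}
\label{lemgain}
We have
\begin{equation}
\label{eqrho}
\rho(n,z)=\sum_{I\subseteq[n],\ |I|=z}2^{-\max I}.
\end{equation}
The gain $\binom nz/\rho(n,z)$ of Algorithm \ref{alg1} equals $2^z$ for $n=z$ and increases strictly with $n$.
\end{lem}
\begin{IEEEproof}
The number $\rho(n,z)$ is the probability of at least $z$ heads in $n$ fair coin tosses. The first $z$ heads occupy the positions $I$ with probability $2^{-\max I}$, which proves \eqref{eqrho}. The reciprocal of the gain is the average of the terms in \eqref{eqrho}. Passing from $n$ to $n+1$ adds only terms $2^{-n-1}$, which are smaller than all earlier terms.
\end{IEEEproof}

\subsection{Delivery Phase for Arbitrary CRDs With Many Parallel Classes}
Theorem \ref{thm1} gives nothing new if $\mu_{z+1}$ does not exist. In that case we use the delivery rule of \cite{SZG,CWZW} on sets of classes that are only approximately uniform.

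\begin{lem}
\label{lemlist}
For any $n$-set $J\subseteq[r]$, the users $(I,a)$ with $I\subseteq J$ can be served by a one-shot delivery with $F=v$ and rate at most $(q-1)^z\bigl(1+\sqrt{\binom nz\chi_J}\,\bigr)$.
\end{lem}
\begin{IEEEproof}
For $c\in(\Z_q\setminus\{0\})^z$, let $c^I\in\Z_q^J$ carry the entries of $c$ in the positions $I$, in increasing order, and be zero elsewhere. For each $y\in\Z_q^J$, each $c$ and each $I$, list the requests $(I,y_I,x)$ with $x_J=y+c^I$. Every request with $I\subseteq J$ lies in exactly one list.

For each $(y,c)$ and each $j$, send the sum of the $j$th subfiles of the $\binom nz$ lists, skipping lists that are exhausted. If $I'\ne I$, choose $i\in I\setminus I'$. Every point in the list of $I'$ has $x_i=y_i$, so user $(I,y_I)$ knows that whole list. Thus the delivery is one-shot.

The pair $(y,c)$ contributes $q^{-n}+\max_I\delta_J(y+c^I)$ to the rate. For each $c$, the Cauchy--Schwarz inequality gives
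$$\sum_y\max_I\delta_J(y+c^I)\le\Bigl(q^n\sum_y\sum_I\delta_J(y+c^I)^2\Bigr)^{1/2}=\sqrt{\tbinom nz\chi_J}.$$
Summing over $c$ completes the proof.
\end{IEEEproof}

\begin{thm}
\label{thm2}
Fix $q\ge2$ and $z,h\ge1$. Every CRD for which $\mu_z$ and $\mu_{2h}$ exist has a one-shot delivery with $F=v$ and
$$R\le(1+o(1))\left(\frac{(q-1)\,r}{h\log_qr}\right)^z,\qquad\text{that is,}\qquad g\ge(1-o(1))\frac{(h\log_qr)^z}{z!}.$$
The $o(1)$ terms tend to zero as $r\to\infty$, uniformly over these designs.
\end{thm}
\begin{IEEEproof}
Let $n=\lfloor h\log_qr-(z+1)\log_q\log_qr\rfloor$. By Lemma \ref{lemchi}, a uniform $n$-set $J$ has $\binom nz\E\chi_J=O(1/\log r)$. Apply a uniform permutation of $[r]$ to the family of Lemma \ref{lemcover}. It still covers all $z$-sets, and each member is now a uniform $n$-set. Using Lemma \ref{lemlist} on every member serves all users. By Jensen's inequality the expected total rate is at most $(1+o(1))(r/n)^z(q-1)^z$. Some permutation does at least this well.
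\end{IEEEproof}

\subsection{Delivery Phase for Linear CRDs}
Let the CRD be linear of dimension $m$, and let $p$ be the characteristic of $\F_q$. We cover almost all requests by sets on which the side information contains a generalized Kneser graph. Such graphs have short index codes built from inclusion matrices. That idea comes from \cite{FW,LS}, and the code we use is essentially that of \cite[Prop.~4.3]{Hav}. The new step is to find these graphs, evenly spread, inside every linear CRD.

For a request $e=(I,a,x)$, put $i=\min I$ and $\lambda_e=u_i/(a_i-x_i)$, viewed as a row vector. The user of $e$ reads the block
\begin{equation}
\label{eqblock}
B_{i,a_i}=\{y\in\F_q^m:\lambda_e(y-x)=1\}.
\end{equation}
Let $n=\lfloor\log_qr\rfloor$, let $1\le s\le n/2$, and put $s'=s-\lceil s/p\rceil$. Choose $G\in\F_q^{m\times n}$ and $x^0\in\F_q^m$. For an $s$-set $A\subseteq[n]$ with indicator vector $\mathbf 1_A$, put $x^A=x^0+G\mathbf 1_A$. Call $e$ a \emph{candidate} for $A$ if
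\begin{equation}
\label{eqcand}
e\text{ is located at }x^A\qquad\text{and}\qquad\lambda_eG=-\mathbf 1_A^{\top}.
\end{equation}
A \emph{bundle} is a choice of one candidate $e_A$ for every $A$ that has one. Put $w_A=w_{e_A}$ for these sets, and $w_A=0$ for the others. For a bundle, the server sends
\begin{equation}
\label{eqY}
Y_D=\sum_{A\supseteq D}w_A,\qquad D\subseteq[n],\ |D|\le s'.
\end{equation}
The sums are taken over a field of characteristic greater than $s$. Lemma \ref{lemdec2} in the Appendix shows that they serve every request in the bundle. Below, $H_2$ is the binary entropy function.

\begin{thm}
\label{thm3}
For a linear CRD and $n,s,s'$ as above, over any finite field of characteristic greater than $s$, there is a linear delivery with $F=v$ and
\begin{equation}
\label{eqpoly}
R\le\Delta\left((z+1)(1+\ln r)\frac{\sum_{j\le s'}\binom nj}{\binom ns}+\frac1r\right).
\end{equation}
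Hence, for fixed $q,z$ and $r\to\infty$, a prime field of size $O(\log r)$ gives $g\ge r^{\gamma_q-o(1)}$, where
$$\gamma_q=\frac1{\log_2q}\max_{0\le\alpha\le1/2}\Bigl[H_2(\alpha)-H_2\bigl((1-1/p)\alpha\bigr)\Bigr]>0,\qquad\gamma_2=\log_2\frac{1+\sqrt2}{2}=0.2715\ldots$$
\end{thm}
\begin{IEEEproof}
Form a random bundle by choosing $G$ and $x^0$ uniformly and independently, and then each $e_A$ uniformly among the candidates for $A$. Fix a request $e=(I,a,x)$ and a set $A$. The point $x^A$ is uniform and independent of $G$. So $e$ is a candidate for $A$ with probability $v^{-1}q^{-n}$.

Condition on this event. Of the $\Delta$ requests $e'=(I',a',x)$ at $x$, exactly $z\Delta/r$ have $\min I\in I'$. For each of the others, $\lambda_{e'}$ and $\lambda_e$ are linearly independent because $\mu_2$ exists. Such a request is therefore a candidate for $A$ with conditional probability $q^{-n}$. Since $q^n\le r$, the conditional expected number of candidates is at most $(z+1)\Delta q^{-n}$. By convexity of $1/t$,
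$$\Pr[e_A=e]\ge\frac{v^{-1}q^{-n}}{(z+1)\Delta q^{-n}}=\frac1{(z+1)v\Delta}.$$
By \eqref{eqcand}, these events are disjoint for different $A$. So $e$ lies in the bundle with probability at least $\tau=\binom ns/((z+1)v\Delta)$. In particular $\tau\le1$.

Take $\lceil\tau^{-1}\ln r\rceil\le\tau^{-1}(1+\ln r)$ independent bundles. They miss a given request with probability at most $1/r$, so some outcome misses at most $v\Delta/r$ requests. Fix this outcome, which does not depend on the files or the demands. Send \eqref{eqY} for each bundle, and send the missed subfiles uncoded. Every transmission has size $1/v$, which gives \eqref{eqpoly}.

For the second claim take $s=\lfloor\alpha n\rfloor$ with a maximizing $\alpha$, and a prime in $(s,2s]$. Then $\binom ns=2^{nH_2(\alpha)-o(n)}$ and $\sum_{j\le s'}\binom nj\le2^{nH_2((1-1/p)\alpha)}$. Since $H_2$ increases strictly on $[0,1/2]$, we have $0<\gamma_q<1$, and the claim follows. For $p=2$ the derivative of the bracket has the sign of $2\alpha^2-4\alpha+1$. So the maximum is at $\alpha=1-1/\sqrt2$, which gives $\gamma_2$.
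\end{IEEEproof}

\section{Performance Comparison}
\label{sec4}
For the lower bounds we assume $N\ge K$ and fix distinct demands, so that the $w_e$ are distinct subfiles. We first record what decodability implies.

Given a linear delivery, set all subfiles other than the $w_e$ to zero. The broadcast becomes a linear map $\phi$ on $V=(\F^\ell)^{\cE}$, of rank at most $Rv\ell$. For $\sigma:X\to\F$ and $w\in V$, let $\sigma w$ be the vector obtained by multiplying each entry located at $x$ by $\sigma(x)$.

\begin{lem}
\label{lemlin}
Let $e=(I,a,x)$. Suppose that $\sigma$ vanishes on the blocks of user $(I,a)$ and that $\sigma(x)\ne0$. Then $\phi(\sigma w)=0$ implies $w_e=0$. This remains true over every extension field of $\F$.
\end{lem}
\begin{IEEEproof}
If the broadcast and the entries known to the user all vanish, the user sees the same data as for the zero library, so entry $e$ vanishes. Equivalently, the coordinates of entry $e$ are linear combinations of the broadcast symbols and the known coordinates. This identity persists over extension fields. Apply it to $\sigma w$.
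\end{IEEEproof}

Our use of Lemma \ref{lemlin} builds on the product inequality for the minranks of a graph and its complement \cite{Pee,LS}.

Given an arbitrary delivery with broadcast $Y$, measure entropy in subfiles. For $S\subseteq\cE$, let $U_S$ be the library with the subfiles $w_e$, $e\in S$, removed, and put $f(S)=H(Y\mid U_S)$. Then $f(\emptyset)=0$ and $f(S)\le Rv$. For $e\notin S$ put $f(e\mid S)=f(S\cup\{e\})-f(S)$.

\begin{lem}
\label{lement}
The increment $f(e\mid S)$ is nonnegative and does not increase when $S$ grows. It equals $1$ if the user of $e$ knows no request in $S$.
\end{lem}
\begin{IEEEproof}
The subfiles are independent, so $f(e\mid S)=1-H(w_e\mid Y,U_{S\cup\{e\}})$. This gives the first two claims. In the last case $U_{S\cup\{e\}}$ contains all the caches of the user, so the conditional entropy is zero.
\end{IEEEproof}

\subsection{Comparison for Maximal CRDs}
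\begin{thm}
\label{thm4}
For the placement of any CRD, with $N\ge K$:
\begin{enumerate}
\item[(a)] every linear delivery has $R\ge(q-1)^z\rho(r,z)$;
\item[(b)] if $q=2$, every delivery has $R\ge\rho(r,z)$;
\item[(c)] every delivery has $R\ge\Delta/\binom{r+z}{z}$.
\end{enumerate}
Hence, for a maximal CRD, Algorithm \ref{alg1} with $n=r$ is optimal among linear deliveries. Among all deliveries it is optimal if $q=2$, and is within a factor $\bigl(1+\frac{z}{r-z+1}\bigr)^z$ of optimal for every $q$.
\end{thm}
\begin{IEEEproof}
(a) Extend $\F$ until there is an injection $\iota:\Z_q\to\F$. For $S\subseteq[r]$ put $\sigma_S(x)=\prod_{i\in S}\iota(x_i)$. For $0\le j\le r$ define
$$\phi_j(w)=\bigl(\phi(\sigma_Sw)\bigr)_{S\subseteq[j]}.$$
Let $V_j$ be the space of vectors supported on the requests with $\max I>j$, and let $d_j$ be the rank of $\phi_j$ on $V_j$. Then $d_0\le Rv\ell$ and $d_r=0$.

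We estimate the rank of $\phi_j$ on $V_{j-1}$ in two ways. First, $\phi_j(w)=(\phi_{j-1}(w),\phi_{j-1}(\sigma_{\{j\}}w))$, and multiplication by $\sigma_{\{j\}}$ maps $V_{j-1}$ into itself. So the rank is at most $2d_{j-1}$.

Second, let $w\in V_{j-1}$ satisfy $\phi_j(w)=0$, and let $e=(I,a,x)$ have $\max I=j$. The function $\sigma(y)=\prod_{i\in I}(\iota(y_i)-\iota(a_i))$ on $X$ is a linear combination of the $\sigma_S$ with $S\subseteq[j]$. So $\phi(\sigma w)=0$, and Lemma \ref{lemlin} gives $w_e=0$. Thus the kernel of $\phi_j$ on $V_{j-1}$ lies in $V_j$, and the rank equals $\dim V_{j-1}-\dim V_j+d_j$.

It follows that $2d_{j-1}\ge\dim V_{j-1}-\dim V_j+d_j$. Multiply by $2^{-j}$ and sum over $j\in[r]$. Each $I$ has $v(q-1)^z$ requests, so
$$Rv\ell\ge d_0\ge\ell v(q-1)^z\sum_I2^{-\max I}.$$
Now use \eqref{eqrho}.

(b), (c) We use the acyclic-set argument of \cite{WTP}, with an ordering of the caches as in \cite{BE}. Order the $rq$ blocks. Call $(I,a,x)$ \emph{early} if all $z$ blocks of its user precede all $r$ blocks through $x$. List the early requests in nonincreasing order of the position of the first block through their point. If $e'$ is listed before $e$, the blocks of the user of $e$ precede every block through the point of $e'$. So this user does not know $e'$. By Lemma \ref{lement}, $Rv$ is at least the number of early requests.

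In a uniformly random order, a request is early with probability $1/\binom{r+z}{z}$. This proves (c). For $q=2$, start the order with $B_{1,c_1},\dots,B_{r,c_r}$, where the $c_i$ are independent fair bits. If $c_i\ne x_i$ for all $i\le\max I$, then $c_i=a_i$ for $i\in I$, and $(I,a,x)$ is early. This has probability $2^{-\max I}$, so \eqref{eqrho} proves (b).

The last claim follows from $\rho(r,z)\le1$ and $\binom{r+z}{z}/\binom rz\le\bigl(1+\frac z{r-z+1}\bigr)^z$.
\end{IEEEproof}

For $X=\{0,1\}^r$, a one-shot transmission corresponds to an irredundant family of subcubes of dimension $r-z$. Meshulam's upper bound on the size of such a family (see \cite{Ell}) is $\binom rz/\rho(r,z)$. So the one-shot case of (b) for this design was known in that language. Algorithm \ref{alg1} attains this gain for all $r$ and $z$.

\begin{exmp}
Example 4 of \cite{KMR} is the design $X=\{0,1\}^3$. Take $z=2$, and let $T_{i,c}$ be the sum of the four requested subfiles with $I=[3]\setminus\{i\}$ and $x_i=c$. The KMR scheme sends these six sums. Algorithm \ref{alg1} sends only
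$$T_{1,0}+T_{2,0}+T_{3,0}\qquad\text{and}\qquad T_{i,0}+T_{i,1}\quad(i=1,2,3).$$
The user of $B_{1,0}$ and $B_{2,0}$, for instance, computes $T_{1,0}$ and $T_{2,0}$ from its caches. It then obtains $T_{3,0}$ and $T_{3,1}$, each of which has just one term that it lacks. The rate falls from $3/4$ to the optimal value $1/2$.
\end{exmp}

Table \ref{tab1} gives further cases. For $z<r$, the proposed rate is below the KMR rate by Lemma \ref{lemgain}, and below the SZG rate because $\rho(r,z)<1$. For $z=\lceil3r/4\rceil$, it is smaller than both by a factor that is exponential in $r$.

\begin{table}[ht]
\caption{Rates for maximal CRDs. The KMR and SZG schemes have $F=v$.}
\label{tab1}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Design} & $(q,r,z)$ & \textbf{KMR} & \textbf{SZG} & \textbf{Proposed} & \textbf{Proposed} $F$\\\hline\hline
Example 4 of \cite{KMR} & $(2,3,2)$ & $3/4$ & $1$ & $1/2$ & $v$\\\hline
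Example 8 of \cite{KMR} & $(3,3,2)$ & $3$ & $4$ & $2$ & $2v$\\\hline
Example 9 of \cite{KMR} & $(2,4,2)$ & $3/2$ & $1$ & $11/16$ & $v$\\\hline
Example 9 of \cite{KMR} & $(2,4,3)$ & $1/2$ & $1$ & $5/16$ & $v$\\\hline
$\{0,1\}^{10}$ & $(2,10,7)$ & $15/16$ & $1$ & $11/64$ & $v$\\\hline
\end{tabular}
\end{table}

\subsection{Comparison for Affine Geometries and Other Linear CRDs}
The construction in the next proof is a quadratic interpolation lattice of the kind studied by Chung and Yao \cite{CY}.

\begin{thm}
\label{thm5}
Consider a linear CRD of dimension $m$ over $\F_q$, of characteristic $p$, and let $N\ge K$. Every linear delivery in characteristic $p$, and hence every one-shot delivery, has $g\le\binom{m+z}{z}$. For $AG(m,q)$ with $z=2$ and $q\ge4$, a one-shot delivery with split subfiles attains this bound. For $m=2$ it has $g=6$ and $F=12q^2$.
\end{thm}
\begin{IEEEproof}
Extend $\F$ so that it contains $\F_q$. Consider the map $w\mapsto(\phi(\sigma w))_\sigma$, where $\sigma$ runs over the $\binom{m+z}{z}$ monomials of degree at most $z$ on $\F_q^m$. Lemma \ref{lemlin}, applied to the polynomials $\prod_{i\in I}(u_i-a_i)$, shows that this map is injective. Hence $v\Delta\ell\le\binom{m+z}{z}Rv\ell$, which is the bound.

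For $AG(m,q)$, take an affine basis $P_0,\dots,P_m$ with barycentric coordinates $\beta_0,\dots,\beta_m$. As $q\ge4$, there is $\theta\in\F_q\setminus\{0,1\}$ with $\theta\ne1-\theta$. For $i\ne j$ choose $\theta_{ij}\in\{\theta,1-\theta\}$ such that $\theta_{ij}+\theta_{ji}=1$ and $\theta_{i,i+1}=\theta$, with indices modulo $m+1$. This is possible because $m\ge2$. Put $P_{ij}=\theta_{ij}P_i+\theta_{ji}P_j$. The $P_i$ and the $P_{ij}=P_{ji}$ are $\binom{m+2}{2}$ distinct points. For each of them we give two nonparallel hyperplanes whose union misses it and contains all the others.
\begin{itemize}
\item For $P_{ij}$ take $\beta_i=0$ and $\beta_j=0$. They are distinct and meet in a third basis point, so they are not parallel.
\item For $P_i$ take $\beta_i=0$ and $\beta_i=\sum_{j\ne i}(\theta_{ij}/\theta_{ji})\beta_j$. The second contains every $P_{ij}$ and misses $P_i$. The function $\beta_i$ takes both values $\theta$ and $1-\theta$ on it, so it is not parallel to the first.
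\end{itemize}
We obtain $\binom{m+2}{2}$ requests, each known to the users of all the others.

The affine group $\Gamma$ preserves the relation ``knows''. It is transitive on $\cE$, because in suitable coordinates any request is located at the origin and its blocks are the hyperplanes on which the first and the second coordinate equal $1$. So the $|\Gamma|$ images of our set cover every request exactly $L'=|\Gamma|\binom{m+2}{2}/(v\Delta)$ times. Split each subfile into $L'$ packets and send one sum for each image. The rate is $|\Gamma|/(vL')=\Delta/\binom{m+2}{2}$. For $m=2$ we have $|\Gamma|=q^3(q+1)(q-1)^2=2v\Delta$, so $L'=12$.
\end{IEEEproof}

For the affine plane over $\F_q$ with $q\ge4$, the KMR rate $q(q+1)(q-1)^2/8$ therefore drops to $q(q+1)(q-1)^2/12$.

The designs of Example \ref{exAG} have $m=\log_qr+O(1)$, and those of Example \ref{exBCH} have $m=h\log_2r+1$. On these designs the bound of Theorem \ref{thm5} matches Theorem \ref{thm2}, including the leading constant. Thus Theorem \ref{thm2} cannot be improved by one-shot deliveries if $q=2$ and $z\le2h+1$, or if $q$ is a prime power, $z=2$ and $h=1$. On the same designs, Theorem \ref{thm3} exceeds every one-shot gain by a factor of at least $r^{\gamma_q-o(1)}$. Table \ref{tab2} summarizes the case of affine geometries.

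\begin{table}[ht]
\caption{Gains for $AG(m,q)$ with $z=2$ and $v=q^m$. The limits are for fixed $q$ and $m\to\infty$.}
\label{tab2}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Scheme} & \textbf{Delivery} & \textbf{Gain} & \textbf{Subpacketization}\\\hline\hline
KMR & one-shot & $4$ & $v$\\\hline
Theorem \ref{thm2} & one-shot & $(1-o(1))\,m^2/2$ & $v$\\\hline
Theorem \ref{thm5} ($q\ge4$) & optimal one-shot & $\binom{m+2}{2}$ & $L'v$\\\hline
Theorem \ref{thm3} & linear & at least $v^{\gamma_q-o(1)}$ & $v$\\\hline
\end{tabular}
\end{table}

\section{Dedicated Caches ($z=1$)}
\label{sec5}
For $z=1$ each user has its own cache. Theorem 2 of \cite{KMR} gives the rate $r(q-1)/2$, and the SZG rate for a maximal CRD is $q-1$. In this case we can drop the linearity assumption from Theorem \ref{thm4}(a) for every $q$.

\begin{thm}
\label{thm6}
Let $z=1$ and $N\ge K$. For the placement of any CRD, every delivery has $R\ge(q-1)(1-2^{-r})$. For a maximal CRD, Algorithm \ref{alg1} attains this rate.
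\end{thm}
\begin{IEEEproof}
Achievability is Theorem \ref{thm1}, since $\rho(r,1)=1-2^{-r}$. For the bound, fix a class $j$. For $S\subseteq\cE$ and $c\in\Z_q$, let $S_c$ be $S$ with the requests located in $B_{j,c}$ removed. Put
$$\Phi(S)=\sum_{c\in\Z_q}f(S_c)-(q-2)f(S).$$
Then $\Phi(\emptyset)=0$, and $\Phi(S)\le2f(S)$ because $f$ is monotone. If $e\notin S$ is located at $x$, then for every $c^*\ne x_j$,
\begin{equation}
\label{eqinc}
\Phi(S\cup\{e\})-\Phi(S)=\sum_{c\ne x_j}f(e\mid S_c)-(q-2)f(e\mid S)\ge f(e\mid S_{c^*}).
\end{equation}
The inequality holds because each of the other $q-2$ summands is at least $f(e\mid S)$, by Lemma \ref{lement}. The right side of \eqref{eqinc} is always at least $f(e\mid S)$. If the user of $e$ reads $B_{j,a}$, we may take $c^*=a$, and the right side is then $1$.

Let $\cE_j$ be the set of requests of the users in classes $j,\dots,r$, with $\cE_{r+1}=\emptyset$. Build $\cE_j$ one request at a time, adding first those of $\cE_{j+1}$ and then the $v(q-1)$ requests of class $j$. Summing \eqref{eqinc} gives
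$$2f(\cE_j)\ge\Phi(\cE_j)\ge f(\cE_{j+1})+v(q-1).$$
Multiplying by $2^{-j}$ and summing over $j\in[r]$ yields $Rv\ge f(\cE_1)\ge v(q-1)(1-2^{-r})$.
\end{IEEEproof}

\section{Discussion}
\label{sec6}
The gain $2^z$ is optimal among linear deliveries when $r=z$. For fixed $q$ and $z$, it falls short by an unbounded factor on every CRD as $r$ grows. For maximal CRDs we have found the best linear rate exactly. For affine geometries of large dimension, the best linear rate depends strongly on the characteristic of the field used for delivery.

The results have limits. For $q\ge3$ and $z\ge2$ we have not shown that Algorithm \ref{alg1} is exactly optimal among nonlinear deliveries for maximal CRDs. Theorem \ref{thm4} shows that it is asymptotically optimal when $z^2=o(r)$. The deliveries of Theorems \ref{thm2} and \ref{thm3} are found by random choice, and their advantage is proved only for large $r$. The exponent $\gamma_q$ is not claimed to be optimal. We claim no improvement on the special non-maximal arrays of \cite{CWZW}, and other placements on the same network can have smaller rates. A natural next question is whether every CRD, linear or not, admits a gain that is a power of $r$.

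\appendix[Proof of Correctness of the Deliveries]
\begin{lem}
\label{lemdec1}
Under Algorithm \ref{alg1}, every user recovers its demanded file.
\end{lem}
\begin{IEEEproof}
Each packet of each request is assigned to a cube. So it suffices to show that, in a given cube, the user of $e(I,y)$ recovers $w_{I,y}$. This user knows $e(I',y')$ whenever $y'_i\ne y_i$ for some $i\in I$, because then $x(y')\in B_{i,c_i(y_i+1)}$.

The polynomial $Q$ is multilinear of degree at most $n-z$, so the transmissions determine it. The user evaluates $Q$ at the vector $t$ with $t_i=y_i+1$ for $i\in I$ and $t_i=y_i$ elsewhere. The value is the sum of the $w_{I',y'}$ for which $y'$ agrees with $t$ outside $I'$. One of these terms is $w_{I,y}$.

Consider any other term. If $I'\ne I$, there is $i\in I\setminus I'$, and $y'_i=t_i\ne y_i$. If $I'=I$, then $y'\ne y$ agrees with $y$ outside $I$, so it differs from $y$ inside $I$. In both cases the user knows the term and cancels it.
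\end{IEEEproof}

\begin{lem}
\label{lemdec2}
Over a field of characteristic greater than $s$, the user of each request $e_A$ in a bundle recovers $w_A$ from the transmissions \eqref{eqY}.
\end{lem}
\begin{IEEEproof}
Exactly $\lceil s/p\rceil$ elements of $[s]$ are congruent to $1$ modulo $p$. So the integer polynomial
$$\Pi(t)=\prod_{j\in[s],\ j\not\equiv1\ (\mathrm{mod}\ p)}(t-s+j)$$
has degree $s'$. Write $\Pi(t)=\sum_{k\le s'}\pi_k\binom tk$ with integers $\pi_k$. The user computes
$$\sum_{D\subseteq A,\ |D|\le s'}\pi_{|D|}Y_D=\sum_{A'}\Pi(|A\cap A'|)\,w_{A'} .$$
The coefficient $\Pi(s)$ of $w_A$ is a product of elements of $[s]$, so it is nonzero in the field.

Let $A'\ne A$ and $j=s-|A\cap A'|\in[s]$. If $j\not\equiv1\pmod p$, the coefficient of $w_{A'}$ is zero. Otherwise \eqref{eqcand} gives, in $\F_q$,
$$\lambda_{e_A}(x^{A'}-x^A)=-\mathbf 1_A^\top(\mathbf 1_{A'}-\mathbf 1_A)=j=1.$$
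By \eqref{eqblock}, the point $x^{A'}$ then lies in a block of the user, so $w_{A'}$ is either cached or zero. The user cancels these terms and divides by $\Pi(s)$.
\end{IEEEproof}

\end{document}
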